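# Sequential estimation of the multifractional function of linear multifractional stable processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many values of a linear multifractional stable motion must be read in order to estimate its multifractional function $H$ at a fixed time. The values are read without noise on a grid of mesh $1/n$, in $r$ successive stages of $m$ points. The function $H$ is Lipschitz and avoids the value $1/\alpha$. When the stability index $\alpha\in[1,2)$ is known, the minimax error is $m^{-\kappa_r}$ with
$$\kappa_r=(1+1/\alpha)^r-1,$$
for each fixed $r$, up to powers of $\ln n$, as long as this error exceeds $n^{-\theta}$ for a fixed $\theta<1/(1+\alpha)$. For every known $\alpha\in(0,2)$, the number of values that is necessary and sufficient for the accuracy $n^{-\theta}$ is of order $\ln\ln n$. When $\alpha$ is unknown, or equal to $2$, no sequential choice of $N$ values improves on $N^{-1/2}$ by more than logarithmic factors.

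**Contents.** 1. Introduction. 2. Settings and main results. 3. Proofs. References.

## 1 Introduction

Multifractional Brownian motion [6, 17] models signals whose roughness changes with time. Linear multifractional stable motion [20] is its counterpart with heavy tails. It is governed by a function $H$, which prescribes the local self-similarity, and by a stability index $\alpha$.

These parameters are usually estimated by averaging discrete variations or wavelet coefficients over a window chosen in advance. For $1<\alpha<2$ and $H>1/\alpha$, Ayache and Hamonier [1, 2] obtained strongly consistent estimators in this way. Dang [7], building on [8], used negative power variations to cover all $\alpha\in(0,2]$ without knowledge of $\alpha$. The estimators of [7] read $N\asymp n^{1-\gamma}$ consecutive values $X(k/n)$, and their error is $O_{\mathbb P}(N^{-1/2})$ when $\gamma$ is close to $1$ and the filter has enough vanishing moments. For $\alpha<2$, the best rate given there is $n^{-\alpha(1-H(t_0))/(4+2\alpha)}$, which is slower than $n^{-1/4}$. For constant $H$, the rate $n^{-1/2}$ is reached in [16] from all $n$ values. Minimax theory for Gaussian multifractional fields is developed in [19].

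We ask how far these results can be improved if each observation time may depend on the values already read. For $\alpha<2$, a jump of the driving measure at $s$ leaves a singularity $|t-s|^{H-1/\alpha}$ in the path. Such singularities are known to govern the large increments and the fine regularity [4, 5]. We locate one of them and measure its exponent. Each stage improves the location, which allows the next stage to work at a higher signal-to-noise ratio. If $\alpha$ is known and $H$ is Lipschitz and avoids $1/\alpha$, then $O(\ln\ln n)$ values give the accuracy $n^{-\theta}$ for any $\theta<1/(1+\alpha)$, and in particular $n^{-1/3}$.

Our main result is a lower bound. For $1\le\alpha<2$, it shows that the exponent $\kappa_r$ of this procedure is optimal for every number of stages, among all adaptive and randomized designs. For $\alpha<1$ we prove only that the order $\ln\ln n$ is optimal. We also show that the gain disappears when $\alpha$ is unknown. The rate $N^{-1/2}$ of [7] is then the best possible for $N$ values, up to logarithms.

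Zooming in by stages is an idea from change-point estimation; see Hall and Molchanov [10] and Lan, Banerjee and Michailidis [13]. In [13], $r$ stages give an error close to $m^{-r}$, so the exponent grows linearly with $r$, whereas here it grows geometrically. Our one-stage exponent $\kappa_1=1/\alpha$ is familiar from autoregressions with infinite variance [3, 9]. We know of no earlier bounds for the sequential sampling of fractional stable processes.

Section 2 contains the setting and the statements. The proofs are in Section 3, beginning with auxiliary lemmas in Subsection 3.1.

## 2 Settings and main results

**Definition 2.1.** Let $0<\alpha\le2$ and $H:[0,1]\to(0,1)$. Let $M_\alpha$ be a symmetric $\alpha$-stable random measure with Lebesgue control measure. As in [7], set
$$X(t)=\int_{\mathbb R}\big(|t-s|^{H(t)-1/\alpha}-|s|^{H(t)-1/\alpha}\big)M_\alpha(ds).\tag{1}$$
This is a *linear multifractional stable motion* if $\alpha<2$, and a *multifractional Brownian motion* if $\alpha=2$.

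The kernel vanishes identically when $H(t)=1/\alpha$, so we exclude this value. Put $G=\{1/n,2/n,\dots,1\}$.

**Definition 2.2.** An *$(m,r)$-procedure* has $r$ stages. At each stage it selects at most $m$ points of $G$ and reads $X$ there. The selection is a measurable function of the values read earlier and of an independent random seed. The *transcript* consists of the seed, the points and the values. An estimator is a measurable function of the transcript.

Throughout, $t_0\in(0,1)$ and $\delta\in(0,1/2)$ are fixed, and $\kappa_r=(1+1/\alpha)^r-1$.

### 2.1 Estimation of the multifractional function when $\alpha$ is known

Fix $\lambda\geq0$ and a compact interval $I\subset(0,1)\setminus\{1/\alpha\}$ of positive length. Let $\mathcal H$ be the class of $\lambda$-Lipschitz functions from $[0,1]$ to $I$. The *minimax error* $e_n(m,r)$ is the infimum of the $\varepsilon>0$ for which some $(m,r)$-procedure and some estimator satisfy
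$$\sup_{H\in\mathcal H}\mathbb P\big(|\widehat H-H(t_0)|>\varepsilon\big)\le\delta .$$
Constants may depend on the fixed parameters, but never on $n$, $m$ or $r$.

**Theorem 2.1.** *Let $0<\alpha<2$ and $0<\theta<1/(1+\alpha)$. There is $C$ such that, for all $n,m\ge C$ and $r\ge1$,*
$$e_n(m,r)\le\max\big\{(m/C)^{-\kappa_r},\,n^{-\theta}\big\}.$$

*Proof.* See Subsection 3.2. ∎

**Theorem 2.2.** *There are $C,c>0$ such that the following hold for all $n\ge C$, even if $\mathcal H$ contains only constant functions.*

1. *If $1\le\alpha<2$, then $e_n(m,r)\ge\big(m(\ln n)^C\big)^{-\kappa_r}$ for all $m,r\ge1$.*
2. *If $0<\alpha<2$ and $mr\le c\ln\ln n$, then $e_n(m,r)\ge e^{-\sqrt{\ln n}}$.*

*Proof.* See Subsection 3.3. ∎

Solving these inequalities for $m$ or $r$ gives the cost of a prescribed accuracy.

**Corollary 2.1.** *Let $0<\theta<1/(1+\alpha)$, and consider the requirement $e_n(m,r)\le n^{-\theta}$ as $n\to\infty$.*

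1. *If $1\le\alpha<2$ and $r$ is fixed, the least $m$ is $n^{\theta/\kappa_r}$ up to a power of $\ln n$.*
2. *If $1\le\alpha<2$ and $m$ is a sufficiently large constant, the least $r$ is $(1+o(1))\dfrac{\ln\ln n}{\ln(1+1/\alpha)}$.*
3. *If $0<\alpha<2$, the least total number of values $mr$ is of order $\ln\ln n$.*

For example, when $\alpha=1$ the optimal errors with one, two and three stages are $m^{-1}$, $m^{-3}$ and $m^{-7}$, up to logarithms and within the range of Theorem 2.1.

### 2.2 Unknown stability index and multifractional Brownian motion

**Theorem 2.3.** *Let $0<\alpha\le2$ and let $H\in(0,1)\setminus\{1/\alpha\}$ be a constant. There is $c>0$ with the following property for all large $n$ and all $1\le N\le n$. Put*
$$\epsilon=\frac{c}{\sqrt N\,\ln(2N)\,\ln n},\qquad H'=H+\epsilon .$$
*Let $1/\alpha'=1/\alpha+\epsilon$ if $\alpha<2$, and $\alpha'=2$ if $\alpha=2$. Consider any procedure reading at most $N$ values, in any number of stages. Then every estimator of $H(t_0)$ errs by at least $\epsilon/2$ with probability greater than $\delta$, under $(\alpha,H)$ or under $(\alpha',H')$. If $\alpha<2$, the same holds for every estimator of $1/\alpha$.*

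*Proof.* See Subsection 3.4. ∎

Thus, for $\alpha<2$ and $\theta<1/(1+\alpha)$, not knowing $\alpha$ raises the cost of the accuracy $n^{-\theta}$ from order $\ln\ln n$ to at least $n^{2\theta-o(1)}$ values.

## 3 Proofs

We write
$$\tau=1/\alpha,\qquad \ell=\ln n,\qquad G_0=G\cup\{0\},\qquad k_d(t,s)=|t-s|^d-|s|^d .$$
The integer $n$ is always large. The constants $C,c$ may change from line to line. The distance between two transcripts means the total variation distance between their laws.

### 3.1 Auxiliary results

This subsection is needed only for the lower bounds. For an invertible covariance matrix $\Sigma$ on $G$ and for $T\subset G$, put
$$\|\phi\|_T^2=\phi_T^\top\Sigma_T^{-1}\phi_T,$$
where the subscript denotes restriction to $T$. This quantity increases with $T$.

**Lemma 3.1.** *Fix a procedure, and let $T$ be the set of points it reads.*

1. *Let $Y$ be Gaussian with covariance $\Sigma$ and any mean, and let $\phi$ be deterministic. For $a>0$, the distance between the transcripts on $Y$ and on $Y+\phi$ is at most $a+\mathbb P(\|\phi\|_T>a)$. The probability refers to the run on $Y$.*
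2. *Suppose that $|T|\le N$ and $(1-\eta)\Sigma\le\Sigma'\le(1+\eta)\Sigma$ with $\eta\le1/2$. The distance between the transcripts under $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $C\eta\sqrt N\ln(2N)$.*

*Proof.* Fix the seed, and read the points one at a time, without repetition.

1\. Stop before any reading that would make $\|\phi\|_T>a$. Given the past, the next value is Gaussian with the same variance in both runs. The squared difference of the two means, divided by this variance, is the increase of $\|\phi\|_T^2$. By the chain rule, the stopped transcripts have Kullback–Leibler divergence at most $a^2/2$. Apply Pinsker's inequality and add the probability of stopping.

2\. We may assume $|T|=N$. Let $\Sigma^x=\Sigma+x(\Sigma'-\Sigma)$ for $0\le x\le1$. Multiplying conditional densities shows that, under $\mathcal N(0,\Sigma^x)$, the density $\varphi_x(y)$ of the sequence of values is the $\mathcal N(0,\Sigma^x_{T(y)})$ density at $y$. Let $\Sigma^x_T=LL^\top$ be the Cholesky factorization in the order of reading, and put
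$$\xi=L^{-1}y,\qquad E=L^{-1}(\Sigma'-\Sigma)_TL^{-\top}.$$
Then $\|E\|\le2\eta$ and the $\xi_k$ are independent standard normal variables. The entries $E_{kj}$ with $j\le k$ are determined by $\xi_1,\dots,\xi_{k-1}$. If $E^-$ is the strictly lower triangular part of $E$, then
$$\partial_x\ln\varphi_x=\sum_k\Big[\tfrac12E_{kk}(\xi_k^2-1)+\xi_k(E^-\xi)_k\Big].$$
The summands are martingale differences, so the second moment is at most $2N\eta^2+\mathbb E|E^-\xi|^2$.

By repeated bisection, $E^-$ is a sum of $\lceil\log_2N\rceil$ matrices, each made of blocks of $E$ with disjoint rows and disjoint columns. This gives the classical bound $\|E^-\|\le\lceil\log_2N\rceil\|E\|$; see [12]. Hence $\int|\partial_x\varphi_x|\,dy\le C\eta\sqrt N\ln(2N)$, and we integrate over $x$. ∎

For $\alpha<2$ we use the conditionally Gaussian form of the LePage series [14, 18]. Let $(s_j,u_j)$ be a unit Poisson process on $\mathbb R\times(0,\infty)$, with independent standard normal marks $g_j$. Put
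$$Y_d(t)=\sum_jg_ju_j^{-\tau}k_d(t,s_j).\tag{2}$$
Conditioning on the points and using their Laplace functional shows that $c_\alpha Y_d$ has the law (1) with $H\equiv d+\tau$, where $c_\alpha=\sqrt2\,\Gamma(1-\alpha/2)^{-\tau}$.

Let $\Sigma$ be the covariance of $Y_d$ on $G$ given the points. The estimates below are uniform for $(\tau,d)$ in compact subsets of $\{\tau>1/2,\ d\ne0,\ 0<d+\tau<1\}$. Note that $d<1/2$.

**Lemma 3.2.**

1. *With probability $1-O(1/n)$, we have $\Sigma\ge n^{-8}\mathrm{Id}$.*
2. *Let $B_0\ge2$ be a large enough constant, let $R\in[n^{B_0},2n^{B_0})$ be a power of two, and let $\mathcal B=[-R,R)\times[1/(R\ell),R]$. With probability $1-O(1/\ell)$, the points outside $\mathcal B$ contribute at most $n^{-12}$ to the trace of $\Sigma$.*

*Proof.* 1. Let $\eta=n^{-4}$. Except with probability $2ne^{-\ell^2}$, for each $t\in G$ there are two points with $u\le\ell^2/\eta$ at positions $y_t\in[t+\eta,t+2\eta]$ and $y'_t\in[t+3\eta,t+4\eta]$. Put
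$$Q_{tt'}=k_d(t',y_t)-k_d(t',y'_t).$$
The matrix $Q$ is the sum of a diagonal matrix with entries of modulus at least $c\eta^d$ and a matrix with entries $O(\eta n^{1-d})=O(\eta^dn^{-3/2})$. Its smallest singular value is therefore at least $c\eta^d$. Hence
$$a^\top\Sigma a\ge\tfrac12(\eta/\ell^2)^{2\tau}|Qa|^2\ge c\ell^{-4\tau}n^{-8(d+\tau)}|a|^2\geq n^{-8}|a|^2 .$$

2\. With probability at least $1-2/\ell$, no point has $|s|\le R$ and $u<1/(R\ell)$. Next, uniformly in $t\in[0,1]$,
$$\iint_{\{|s|\geq R\}\cup\{u>R\}}1\wedge\big(u^{-2\tau}k_d(t,s)^2\big)\,ds\,du\le CR^{-c}.$$
Indeed, on $\{|s|\ge R\}$ the integral over $u$ is $C|k_d(t,s)|^\alpha\le C|s|^{\alpha(d-1)}$, and $\alpha(d-1)<-1$. On $\{u>R\}$, use $1\wedge x^2\le|x|^{\beta}$, with $\beta\in(\alpha,2)$ so close to $\alpha$ that $k_d(t,\cdot)$ is bounded in $L^\beta$.

Thus the minimum of $1$ and the contribution of these points to the trace has mean at most $CnR^{-c}$. Markov's inequality concludes the proof. ∎

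From now on we add $0$ to every set $T$. All functions whose norm we take vanish at $0$, and the norm is computed on $T\setminus\{0\}$. By least squares,
$$\|\phi\|_T^2=\min\Big\{\sum_jz_j^2:\ \sum_jz_ju_j^{-\tau}k_d(t,s_j)=\phi(t)\text{ for all }t\in T\Big\}.\tag{3}$$
On the event of Lemma 3.2(1), we also have
$$\|\phi\|_T\le n^4|\phi_T|.\tag{4}$$

Let $W(T)$ be the Whitney partition of $\mathbb R\setminus T$ into the maximal half-open dyadic intervals $J$ with $\operatorname{dist}(J,T)\ge|J|$. Maximality gives $\operatorname{dist}(J,T)<3|J|$.

Let $p=\lceil\ell^2\rceil$. For a finite signed measure $\nu$, put
$$U_d\nu(t)=\int k_d(t,y)\,\nu(dy),\qquad[\nu]_J=\sup\Big\{\Big|\int_JP\,d\nu\Big|:\ \deg P\le p,\ \sup_J|P|\le1\Big\}.$$
We shall use Markov's inequality for polynomials of degree at most $p$:
$$\sup_J|P'|\le2p^2|J|^{-1}\sup_J|P|.\tag{5}$$

The next lemma bounds the cost of hiding a perturbation in the noise, for all designs at once. Its quadrature step is the norming set argument of [11, 15].

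**Lemma 3.3.** *Fix $B\geq2$. With probability $1-O(1/n)$, the following holds for all $T$ with $0\in T\subset G_0$. If $\nu$ is carried by $\{y:n^{-B}\le\operatorname{dist}(y,T)\le n^B\}$ and $|\nu|(\mathbb R)\le n^B$, then*
$$\|U_d\nu\|_T\le\ell^C\Big(\sum_{J\in W(T)}|J|^{-2\tau}[\nu]_J^2\Big)^{1/2}+e^{-\ell^2/2}.$$

*Proof.* The relevant intervals belong to the family $\mathcal J$ of dyadic subintervals of $[-3n^B,3n^B]$ of length at least $n^{-B}/4$. This family has at most $n^C$ members. Cut each $J\in\mathcal J$ into $4p^2$ equal pieces. Except with probability $n^Ce^{-\ell^2}$, every piece contains the position of a point with $u\le4p^2\ell^2/|J|$. Choose one such point $(s_i,u_i)$ in each piece.

By (5), $\sup_J|P|\le2\max_i|P(s_i)|$ whenever $\deg P\le p$. The Hahn–Banach theorem therefore gives weights $v_i$ such that
$$\sum_i|v_i|\le2[\nu]_J,\qquad\sum_iv_iP(s_i)=\int_JP\,d\nu\quad(\deg P\le p).$$

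Let $J\in W(T)\cap\mathcal J$ and $t\in T$. The distance from $t$ to the centre of $J$ is at least three times the radius of $J$, and the same is true of $0$. So the Taylor polynomial of degree $p$ approximates $k_d(t,\cdot)$ on $J$ within $n^C2^{-p}$.

Replacing $\nu$ by $\sum_iv_i\delta_{s_i}$ on every such $J$ thus changes $U_d\nu$ by at most $n^C2^{-p}$ on $T$. We bound this error by (4). For the discrete measure, use (3) with $z_i=v_iu_i^\tau$. Different intervals of $W(T)$ use different points, and the points in $J$ contribute at most $\ell^C|J|^{-2\tau}[\nu]_J^2$ to $\sum z_i^2$. ∎

### 3.2 Proof of Theorem 2.1

Let $\mathcal D=I-\tau$ and $f_d(\sigma)=|1-\sigma|^d-|\sigma|^d$. Choose $c_0>0$ and an integer $A\ge2$ such that, for all $d\in\mathcal D$,
$$|f_d|\ge c_0\ \text{ on }[-2,-1],\qquad|f_d|\le c_0/8\ \text{ outside }[-A,A].\tag{6}$$
We first show that three increments determine the position and the exponent of a singularity.

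**Lemma 3.4.** *The map*
$$\Psi(\sigma,d)=\Big(\frac{f_d(\sigma-A-2)}{f_d(\sigma-A-1)},\ \frac{f_d(\sigma-A-3)}{f_d(\sigma-A-1)}\Big)$$
*is bi-Lipschitz on $[-A,A]\times\mathcal D$.*

*Proof.* The map is smooth and the rectangle is compact. It suffices to show that $\Psi$ and its differential are injective.

If $\Psi(\sigma,d)=\Psi(\sigma',d')$, then for some $a\ne0$ the function $(x-\sigma)^d-a(x-\sigma')^{d'}$ takes the same value at $A+1,\dots,A+4$. By Rolle's theorem, $(x-\sigma)^{d-1}/(x-\sigma')^{d'-1}$ takes the same value at three points. Its logarithmic derivative then has two zeros. Hence $(d-1)(x-\sigma')=(d'-1)(x-\sigma)$ identically, so $(\sigma,d)=(\sigma',d')$.

If $(\dot\sigma,\dot d)$ is in the kernel of the differential, then for some $a$ the function $-d\dot\sigma y^{d-1}+\dot d\,y^d\ln y-ay^d$ takes the same value at four positive points. Differentiate, divide by $y^{d-1}$, and differentiate again. We find that $(d-1)\dot\sigma+\dot d\,y$ has two zeros, so $\dot\sigma=\dot d=0$. ∎

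**Proof of Theorem 2.1.** Fix $\theta'\in(\theta,1/(1+\alpha))$. Let $b\ge b_0$ and suppose for now that $b^{\kappa_r}\le n^{\theta'}$. We construct a procedure with $O(b)$ values per stage and error $O(b^{-\kappa_r})$. The constants $b_0\geq2$ and $C_1\ge1$ are chosen last.

*Step 1: the procedure.* Put
$$q=\lceil C_1b\rceil,\qquad\rho_r=\frac1n,\qquad\rho_i=\big\lceil2^\alpha b^{1+\kappa_i}\big\rceil\rho_{i+1}\quad(1\le i<r),\qquad h=q\rho_1 .$$
We have $\sum_{j=1}^{i-1}(1+\kappa_j)=\alpha\kappa_i-1$ and $r=O(\ln\ell)$. In particular $h\le\ell^Cn^{\alpha\theta'-1}$. It follows that
$$2^i(\rho_i/h)^\tau\le2b^{-\kappa_i},\qquad2^i(q\rho_i/h)^\tau\le2b^{-\tau}\ \ (i\ge2),\qquad h\ell\le n^{-\theta'}\le b^{-\kappa_r}.\tag{7}$$

Write $\Delta_iX(t)=X(t+\rho_i)-X(t)$ and $\hat s_0=t_0$. At stage $i$, the *candidates* are the points $t\in\rho_i\mathbb Z$ with $|t-\hat s_{i-1}|\le q\rho_i$. Read $X$ at the candidates and at the next $A+4$ points of $\rho_i\mathbb Z$. All these points are within $O(h)$ of $t_0$, so they belong to $G$.

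Let $t_i$ be a candidate maximizing $|\Delta_iX|$. Put $y_j=\Delta_iX(t_i+(A+j)\rho_i)$ for $j=1,2,3$. Let $(\hat\sigma_i,\hat d_i)$ minimize $|\Psi-(y_2/y_1,y_3/y_1)|$ over $[-A,A]\times\mathcal D$, and set $\hat s_i=t_i+\hat\sigma_i\rho_i$. The estimator is $\widehat H=\hat d_r+\tau$.

*Step 2: large and small jumps.* Write $H_0=H(t_0)$, $d(t)=H(t)-\tau$ and $d=d(t_0)$. The jumps $(s,x)$ of $M_\alpha$ form a Poisson process with intensity proportional to $|x|^{-1-\alpha}ds\,dx$. For a set $\Omega$ symmetric in $x$, truncation and Chebyshev's inequality give
$$\mathbb P\Big(\Big|\sum_{(s,x)\in\Omega}x\phi(s)\Big|>y\Big)\le C\iint_\Omega\Big(1\wedge\frac{x^2\phi(s)^2}{y^2}\Big)\frac{ds\,dx}{|x|^{1+\alpha}}\le C\frac{\|\phi\|_\alpha^\alpha}{y^\alpha}.\tag{8}$$

By the mean value theorem, $\|k_{d'}(t,\cdot)-k_{d''}(t,\cdot)\|_\alpha\le C|d'-d''|$ for $t\in[0,1]$ and $d',d''\in\mathcal D$. Consequently, for $|t-t_0|\le4h$, the kernel of $\Delta_iX(t)$ is
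$$\rho_i^df_d\big((\cdot-t)/\rho_i\big)+e,\qquad\|e\|_\alpha\le C\big(\rho_i+h\ell\rho_i^{H_0}\big)=o(\rho_i^{H_0}).\tag{9}$$

Call a jump *large* if $|s-t_0|\le2h$ and $|x|>\zeta h^\tau$. Let $Z$ be the part of $X$ produced by the other jumps. It is independent of the large jumps. We choose constants $a$, $\zeta\le a$, $K$ and $K_1$ in this order, so that each of the following conditions adds at most $\delta/4$ to the probability of failure.

- **(a)** Some jump has $|s-t_0|\le h$ and $|x|>ah^\tau$.
- **(b)** Every candidate of the first stage satisfies $|\Delta_1Z(t)|\le c_0ah^\tau\rho_1^d/8$.
- **(c)** There are at most $K$ large jumps, and all have $|x|\le Kh^\tau$. Their positions are at distance at least $h/K$ from each other and from $t_0\pm h$.
- **(d)** For each large jump $(s,x)$, each $i$ and each $t\in\rho_i\mathbb Z$,
$$|\Delta_iZ(t)|\le\begin{cases}K_12^i\rho_i^{H_0}&\text{if }|t-s|\le(2A+3)\rho_i,\\ K_12^iq^\tau\rho_i^{H_0}&\text{if }|t-s|\le2q\rho_i.\end{cases}$$

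Conditions (a) and (c) can be met by scaling. For (b), apply (8) to the two terms of (9), substitute $s=t+\rho_1\sigma$ and $x=h^\tau z$, and sum over the at most $2q+1$ candidates. The probability of failure is at most
$$C_a\iint_{\{|z|\le\zeta\}\cup\{|\sigma|>q\}}\big(1\wedge z^2f_d(\sigma)^2\big)\frac{d\sigma\,dz}{|z|^{1+\alpha}}+o(1).$$
Since $\sup_{d\in\mathcal D}|f_d|\in L^\alpha$, this is small when $\zeta$ is small and $b_0$ is large.

For (d), condition on large jumps satisfying (c). By (8) and (9), the probability of failure is at most $CK\sum_i(K_12^i)^{-\alpha}$, which is small for large $K_1$.

Assume (a)–(d) from now on. Let $|t-t_0|\le4h$, let $(s,x)$ be the large jump nearest to $t$, and suppose that $\sigma=(s-t)/\rho_i\notin(-1,2)$. Then
$$\Delta_iX(t)=x\rho_i^df_d(\sigma)\big(1+O(h\ell)\big)+O(\rho_i^{H_0})+\Delta_iZ(t).\tag{10}$$
Indeed, almost everywhere on $[t,t+\rho_i]$, the derivative of $|\cdot-s|^{d(\cdot)}$ is $1+O(h\ell)$ times that of $|\cdot-s|^d$. A large jump at distance at least $h/(2K)$ from $t$ contributes $O(h^{\tau+d-1}\rho_i)=O(\rho_i^{H_0})$. The terms $|s|^{d(t)}$ contribute $O(\rho_i)$. The implied constants do not depend on $C_1$ or $b$.

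*Step 3: finding and following a jump.* Let $x_*$ be the largest modulus of a jump in $[t_0-h,t_0+h]$. By (6), (10) and (a)–(c), some candidate of the first stage has
$$|\Delta_1X|\ge\tfrac34c_0x_*\rho_1^d .$$
A candidate farther than $A\rho_1$ from all large jumps has $|\Delta_1X|\le\frac12c_0x_*\rho_1^d$. Here we used that large jumps outside the window contribute only $O(\rho_1^{H_0})=O(q^{-\tau}x_*\rho_1^d)$. Hence $|t_1-s|\le A\rho_1$ for some large jump $(s,x)$, which we now fix.

Suppose that $|t_i-s|\le A\rho_i$, and put $\sigma=(s-t_i)/\rho_i$. By (7), (10), (d) and $|x|>\zeta h^\tau$,
$$y_j=x\rho_i^d\big(f_d(\sigma-A-j)+O(b^{-\kappa_i})\big),\qquad j=1,2,3.$$
Lemma 3.4 gives a constant $K_2\ge1$, independent of $C_1$, such that
$$|\hat d_i-d|+|\hat s_i-s|/\rho_i\le K_2b^{-\kappa_i}.\tag{11}$$

Take $C_1=16K_2$. If $i<r$, then $|\hat s_i-s|\le8K_2b\rho_{i+1}\le q\rho_{i+1}/2$. So the candidates of the next stage lie within $2q\rho_{i+1}$ of $s$, and one of them has $(s-t)/\rho_{i+1}\in[-2,-1]$. At these candidates, the last two terms of (10) are $O(b^{-\tau}|x|\rho_{i+1}^d)$ by (7) and (d). For large $b_0$, (6) then forces $|t_{i+1}-s|\le A\rho_{i+1}$. By induction, (11) holds for $i=r$.

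*Step 4: choice of $b$.* Each stage reads at most $C_2b$ values, for a constant $C_2$. Given $m\ge C_2b_0^{2+\tau}$, put $b=m/C_2$. If $b^{\kappa_r}\le n^{\theta'}$, the error is at most $K_2b^{-\kappa_r}\le(b/K_2^\alpha)^{-\kappa_r}$.

Otherwise, let $r'\le r$ be the least integer with $b^{\kappa_{r'}}>n^{\theta'}$. Use $r'$ stages and $b'=n^{\theta'/\kappa_{r'}}\le b$. We have $b'\ge b_0$: this is clear if $r'=1$, and otherwise follows from $\kappa_{r'}\le(2+\tau)\kappa_{r'-1}$. The error is then at most $K_2n^{-\theta'}\le n^{-\theta}$. ∎

### 3.3 Proof of Theorem 2.2

We split the driving noise into two independent halves. We change the exponent of one half at a time, while the other half hides the change.

Let $Y_d$ be as in (2). The norms $\|\cdot\|_T$ always refer to its conditional covariance. Let $(V_{d'})_{d'}$ be a family of series (2), all built from a second, independent marked Poisson process. In this subsection, $(s_j,u_j,g_j)$ denote the points of the second process that lie in $\mathcal B$, and $\widetilde V_{d'}$ is the series restricted to them. With probability $1-O(1/n)$,
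$$\text{there are at most }3R^2\text{ such points},\qquad|g_j|\le\ell,\qquad\operatorname{dist}(s_j,G_0)\ge R^{-3}\quad\text{for all }j.\tag{12}$$
On this event, $\sum_j|g_j|u_j^{-\tau}\le n^C$.

The closeness of a design to the jumps is measured by
$$\Lambda(T)=\sum_{t\in T}\sum_j\frac1{u_j\,(|t-s_j|\vee R^{-3})}.$$
The key lemma limits how fast any procedure can increase this quantity.

**Lemma 3.5.** *Let $0<\alpha<2$ and $r\le\ell$. Apply an $(m,r)$-procedure to $\widetilde V_d+Y_d$. With probability $1-O(1/\ell)$, the set $T$ that it reads satisfies $\Lambda(T)^\tau\le(m\ell^C)^{\kappa_r}$.*

*Proof.* Let $T_i$ consist of $0$ and the points read in the first $i$ stages. For a constant $C_4$ to be chosen, put $\Lambda_i=(m\ell^{C_4})^{\kappa_i/\tau}$. Then
$$\Lambda_0=1,\qquad\Lambda_{i+1}=m\ell^{C_4}\Lambda_i^{1+\tau}.$$
Let $\pi_0=0$ and $\pi_i=\mathbb P(\Lambda(T_i)>\Lambda_i)$ for $i\geq 1$. It suffices to prove that $\pi_{i+1}\le\pi_i+O(\ell^{-2})$.

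Put $\omega=\ell^{-C_3}\Lambda_i^{-1-\tau}$, with $C_3\ge1$ large. The *cell* of the $j$th point is the dyadic interval containing $s_j$ whose length $w_j$ lies in $(\omega/(2u_j),\omega/u_j]$. As $w_j\le R$, the cell is contained in $[-R,R)$.

Given all the $u_j$, the $g_j$ and the cells, the positions $s_j$ are independent and uniform in their cells. Draw conditionally independent copies $s'_j$. The configuration $(s_j',u_j,g_j)$ has the same law as the original one. Let $\widetilde V'_d$ be its series, and let $T'_{i+1}$ be the set produced by the procedure on $\widetilde V'_d+Y_d$. We continue to compute $\Lambda$ with the original positions $s_j$.

*The first $i$ stages do not detect the resampling.* There is nothing to prove for $i=0$. In general,
$$\widetilde V'_d-\widetilde V_d=U_d\nu,\qquad\nu=\sum_jg_ju_j^{-\tau}(\delta_{s'_j}-\delta_{s_j}).$$
Assume (12) for both configurations, and let $T$ satisfy $\Lambda(T)\le\Lambda_i$. Let $J_j\in W(T)$ contain $s_j$. Since $\operatorname{dist}(s_j,T)\le4|J_j|$, we have
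$$\sum_j(u_j|J_j|)^{-1}\le4\Lambda_i .$$
In particular $w_j/|J_j|\le4\omega\Lambda_i\le1$, so the $j$th cell lies in $J_j$. By (5), $[\delta_{s'_j}-\delta_{s_j}]_{J_j}\le2p^2w_j/|J_j|$. On the event of Lemma 3.3, and for $C_3$ large enough, we get
$$\|U_d\nu\|_T\le\ell^C\omega\sum_j(u_j|J_j|)^{-1-\tau}+e^{-\ell^2/2}\le\ell^{-2}.$$

Condition on both configurations and on the Poisson points of $Y_d$, and apply Lemma 3.1(1) to the first $i$ stages. Their transcript determines the points of stage $i+1$. After averaging,
$$\pi_{i+1}\le\mathbb P\big(\Lambda(T'_{i+1})>\Lambda_{i+1}\big)+\pi_i+O(\ell^{-2}).\tag{13}$$

*The resampled run cannot find the original positions.* Given the $u_j$, the $g_j$ and the cells, the $s_j$ are independent of the $s'_j$ and of $T'_{i+1}$. For any $t$, the average of $(|t-s|\vee R^{-3})^{-1}$ over the $j$th cell is at most $C\ell/(w_j+|t-s'_j|)$. Integrating out the $s_j$ therefore bounds the conditional mean of $\Lambda(T'_{i+1})$ by
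$$\frac{C\ell}{\omega}\,|T'_{i+1}|\max_{t\in G_0}F(t),\qquad F(t)=\sum_j\frac1{1+u_j|t-s'_j|}.$$

Integration over $\mathcal B$ gives $\mathbb EF(t)\le C\ell^2$. The terms of this Poisson sum lie in $[0,1]$, so $\mathbb Ee^{F(t)}\le e^{2\mathbb EF(t)}$. Hence $\max_tF(t)\le C\ell^2$ with probability $1-O(1/n)$.

Since $|T'_{i+1}|\le2m\ell$, Markov's inequality gives $\Lambda(T'_{i+1})\le m\ell^6/\omega$ with probability $1-O(\ell^{-2})$. Take $C_4=C_3+6$ and use (13). ∎

We next bound the effect of a change of exponent in terms of $\Lambda$. In the following two lemmas, $\epsilon$ has either sign and $|\epsilon|\le1/\ell$.

**Lemma 3.6.** *Let $1\le\alpha<2$. With probability $1-O(1/n)$, simultaneously for all $T$,*
$$\|\widetilde V_{d+\epsilon}-\widetilde V_d\|_T\le|\epsilon|\ell^C\Lambda(T)^\tau+1/n .$$

*Proof.* Here $-1<d<1/2$. We use a truncated form of the composition formula for Riesz kernels. Let $S$ be a power of $n$, much larger than $R^3$, and put
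$$\mu=S^{-\epsilon}\delta_0+\tfrac\epsilon2|z|^{\epsilon-1}\mathbf 1_{\{1/S<|z|<S\}}\,dz.$$
For $1/S<|x|<S$, the substitution $z=xv$ gives
$$\int|x-z|^d\mu(dz)=\frac{\epsilon S^{d+\epsilon}}{d+\epsilon}+|x|^{d+\epsilon}\bigg[\frac d{d+\epsilon}+\frac\epsilon2\int_{\frac1{S|x|}<|v|<\frac S{|x|}}\frac{|1-v|^d-(1\vee|v|)^d}{|v|^{1-\epsilon}}\,dv\bigg].$$
The last integral converges absolutely over $\mathbb R$. Let $a_\epsilon=1+O(\epsilon)$ be the bracket with the integral extended to $\mathbb R$. For $R^{-3}\le|x|\le2R$, the right side equals a constant plus $a_\epsilon|x|^{d+\epsilon}+O(R^CS^{-c})$.

Suppose that $|s|\le R$ and $\operatorname{dist}(s,G_0)\ge R^{-3}$. Let $\nu_s$ be the restriction of $a_\epsilon^{-1}\mu(\cdot-s)-\delta_s$ to $\{y:\operatorname{dist}(y,G_0)\ge1/S\}$. The part removed has density $O(R^3)$. Since $d>-1$, its potential on $G$ is $O(nR^3S^{-c})$. Applying the formula above at $x=t-s$ and at $x=-s$, we obtain
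$$k_{d+\epsilon}(t,s)-k_d(t,s)=U_d\nu_s(t)+O(R^CS^{-c}),\qquad t\in G.$$

Put $\nu=\sum_jg_ju_j^{-\tau}\nu_{s_j}$. If $S$ is a large enough power of $n$, then (4) and (12) show that $\widetilde V_{d+\epsilon}-\widetilde V_d-U_d\nu$ has norm at most $1/(2n)$. Fix $B$ so that Lemma 3.3 applies to $\nu$ for every $T$.

The total variation of $\nu_s$ is $O(|\epsilon|\ell)$, and its density away from $s$ is $O(|\epsilon|/|y-s|)$. With $D_J(s)=|J|+\operatorname{dist}(s,J)$, it follows that
$$|\nu_s|(J)\le C|\epsilon|\ell\,|J|/D_J(s).$$

Let $P$ be a Chebyshev polynomial of degree at most $p$, rescaled to $J\in\mathcal J$. Given the $(s_j,u_j)$, the variable $\int_JP\,d\nu$ is centred Gaussian with variance at most $\sum_ju_j^{-2\tau}|\nu_{s_j}|(J)^2$. Except with probability $n^Ce^{-\ell^2/2}$, all these variables are within $\ell$ standard deviations of zero. A polynomial bounded by $1$ has Chebyshev coefficients bounded by $2$. Hence, for every $J\in\mathcal J$,
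$$|J|^{-2\tau}[\nu]_J^2\le\epsilon^2\ell^C\sum_j\frac{|J|^{2-2\tau}}{u_j^{2\tau}D_J(s_j)^2}\le\epsilon^2\ell^C\sum_j\big(u_jD_J(s_j)\big)^{-2\tau}.\tag{14}$$
The second inequality uses $\tau\le1$.

Assign each $J\in W(T)\cap\mathcal J$ to a nearest point $t\in T$. Each $t$ receives $O(1)$ intervals of each length, hence $O(\ell)$ in all. Moreover $|t-s|\le4D_J(s)$. Therefore
$$\sum_{J\in W(T)\cap\mathcal J}\ \sum_j\big(u_jD_J(s_j)\big)^{-1}\le C\ell\Lambda(T).$$
As $2\tau>1$, the sum of (14) over these $J$ is at most $\epsilon^2\ell^C\Lambda(T)^{2\tau}$. Lemma 3.3 concludes the proof. ∎

For $\alpha<1$ we use a cruder bound, which is enough for small designs.

**Lemma 3.7.** *Let $0<\alpha<1$. There is $C_5$ such that, with probability $1-O(1/n)$, simultaneously for all $T$ with $C_5^{|T|}\le\ell$,*
$$\|\widetilde V_{d+\epsilon}-\widetilde V_d\|_T\le|\epsilon|\ell^C\exp\big(C_5^{|T|}\big)\Lambda(T)^\tau .$$

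*Proof.* Here $d<0$. Let $H=d+\tau$ and $k=|T|\ge2$, and let
$$\langle\phi\rangle=\max_{t\ne t'\in T}\frac{|\phi(t)-\phi(t')|}{|t-t'|^H}.$$
Put $\rho=\operatorname{dist}(s_j,T)$. On $\{t\in[0,1]:|t-s_j|\ge\rho\}$, the function $|t-s_j|^{d+\epsilon}-|t-s_j|^d$ is $O(|\epsilon|\ell\rho^d)$, and its derivative is $O(|\epsilon|\ell\rho^{d-1})$. Its seminorm is therefore $O(|\epsilon|\ell\rho^{-\tau})$. Since $\tau>1$, summing over $j$ on the event (12) gives
$$\langle\widetilde V_{d+\epsilon}-\widetilde V_d\rangle\le C|\epsilon|\ell^2\Lambda(T)^\tau .$$
It remains to prove that, whenever $\phi(0)=0$,
$$\|\phi\|_T\le\ell^C\exp(C_5^k)\langle\phi\rangle.\tag{15}$$

Let $\beta=1+5/(1-H)$, $w_0=1/(Lk)$ and $w_{j+1}=w_j^\beta$, where $L$ is a large constant. We split $T$ recursively into clusters, down to single points.

Let $E$ be a cluster of diameter $D>0$. For some $j<k$, no gap between consecutive points of $E$ has length in $(w_{j+1}D,w_jD]$. Put $w=w_j$ and cut $E$ at all gaps longer than $wD$. There is at least one such gap. Each resulting cluster $F$ has diameter at most $w^{\beta-1}D$. By induction, it is at distance at least $wD$ from $T\setminus F$. There are at most $2k$ clusters in all.

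For such an $F$, put $t_F=\max F$, $\eta=w^3D$ and
$$v_F(t)=\frac{|t-t_F-2\eta|^d-|t-t_F-\eta|^d}{(2^d-1)\eta^d}.$$
We have $v_F(t_F)=1$, and $|v'_F|\le C/\eta$ to the left of $t_F$. For $|t-t_F|\ge wD$, we have $|v_F|\le Cw^2$ and $|v'_F|\le Cw/D$.

Thus $|v_F-\mathbf 1_F|\le Cw^2$ on $T$. The Hölder quotient of $v_F-\mathbf 1_F$ is at most $C(w^{\beta-1}D)^{1-H}/\eta=Cw^2D^{-H}$ for pairs in $F$. For all other pairs it is at most $Cw^2(wD)^{-H}$. Hence
$$\langle v_F-\mathbf 1_F\rangle\le CwD^{-H}.$$
Choose $C_5$, depending on $L$, so that $4kw_k^{-3}\le\exp(C_5^k)$ for all $k\geq2$. Then $\eta\ge n^{-2}$. Lemma 3.3, applied to two Dirac masses, gives $\|v_F-v_F(0)\|_T\le\ell^C\eta^{-H}$.

Put $a_F=\phi(t_F)-\phi(t_E)$, where $E$ is the parent of $F$ and $t_E=\max E$. Then $|a_F|\le\langle\phi\rangle D^H$, and $\phi-\sum_Fa_F\mathbf 1_F$ is constant on $T$ by telescoping. For large $L$, the function $\psi=\sum_Fa_F(v_F-v_F(0))$ satisfies
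$$\langle\phi-\psi\rangle\le2Ckw_0\langle\phi\rangle\le\tfrac12\langle\phi\rangle,\qquad\|\psi\|_T\le2k\ell^Cw_k^{-3}\langle\phi\rangle.$$
Repeat the construction with $\phi-\psi$ in place of $\phi$, and sum the geometric series. This proves (15). ∎

**Proof of Theorem 2.2.** We may assume that $r\le\ell$. Indeed, for $r>\ell$, part 1 follows from the case $(m,r)=(n,1)$, because $e_n(m,r)\ge e_n(n,1)$ and $\kappa_r\ge\tau r$.

Let $\varepsilon$ be the lower bound to be proved, and let $|\epsilon|=3\varepsilon$. Run the procedure on $\widetilde V_d+Y_d$. We claim that, with probability $1-O(1/\ell)$,
$$\|\widetilde V_{d+\epsilon}-\widetilde V_d\|_T\le1/\ell.\tag{16}$$
In part 1, this follows from Lemmas 3.5 and 3.6 once the constant in the theorem is large enough, since $\kappa_r>1/2$.

In part 2, choose $c$ so small that $\kappa_r\le\ell^{1/4}$ and, when $\alpha<1$, $C_5^{mr+1}\le\ell^{1/4}$. Lemmas 3.5–3.7 then bound the left side of (16) by $|\epsilon|\exp(C\ell^{1/4}\ln\ell)+1/n$. This proves the claim.

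Condition on the second marked Poisson process and on the Poisson points of $Y_d$. By (16) and Lemma 3.1(1), the transcripts on $\widetilde V_d+Y_d$ and on $\widetilde V_{d+\epsilon}+Y_d$ are at distance $O(1/\ell)$.

For $d'\in\{d,d+\epsilon\}$, Lemma 3.2(2) shows that $V_{d'}-\widetilde V_{d'}$ has Euclidean norm at most $n^{-5}$ on $G$, with probability $1-O(1/\ell)$. By (4) and Lemma 3.1(1), we may remove the truncation at a further cost $O(1/\ell)$. Hence the transcripts on
$$V_d+Y_d\qquad\text{and}\qquad V_{d+\epsilon}+Y_d$$
are at distance $O(1/\ell)$, uniformly over all $(m,r)$-procedures.

Apply this conclusion again, with $(d+\epsilon,-\epsilon)$ in place of $(d,\epsilon)$ and with $V$ and $Y$ exchanged. The transcripts on $V_{d+\epsilon}+Y_{d+\epsilon}$ and on $V_{d+\epsilon}+Y_d$ are also at distance $O(1/\ell)$.

Now take $H=d+\tau$ in the interior of $I$. Up to the common factor $2^{-\tau}c_\alpha$, the processes $V_d+Y_d$ and $V_{d+\epsilon}+Y_{d+\epsilon}$ have the law (1) with the constant functions $H$ and $H+\epsilon$. Their transcripts are at distance $O(1/\ell)$. An estimator with accuracy $\varepsilon$ and error probability at most $\delta$ would force this distance to be at least $1-2\delta$. This is impossible for large $n$. ∎

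### 3.4 Proof of Theorem 2.3

Suppose first that $\alpha<2$. Both hypotheses have the same exponent $d=H-\tau$. Represent them by (2), with the same points $(s_j,u_j)$, and condition on these points. The two vectors are then centred Gaussian, with covariances
$$c_\alpha^2\sum_ju_j^{-2\tau}k_d(t,s_j)k_d(t',s_j)\qquad\text{and}\qquad c_{\alpha'}^2\sum_ju_j^{-2\tau-2\epsilon}k_d(t,s_j)k_d(t',s_j).$$
For points in $\mathcal B$, the ratio of the two weights is $1+O(\epsilon\ell)$. By Lemma 3.2, with probability $1-O(1/\ell)$, the contribution of the other points to either matrix is at most $Cn^{-4}$ times the first matrix. So Lemma 3.1(2) applies with $\eta=C\epsilon\ell$.

Suppose now that $\alpha=2$. Plancherel's formula gives
$$\operatorname{Var}\sum_{t\in G}a_tX(t)=v(H)\int_{\mathbb R}\Big|\sum_{t\in G}a_t(e^{it\xi}-1)\Big|^2\frac{d\xi}{|\xi|^{1+2H}},$$
where $v$ is smooth and positive on $(0,1)\setminus\{1/2\}$. By orthogonality, the frequencies in $[2\pi n,4\pi n]$ contribute at least $n^{-2}|a|^2$.

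For a large constant $B$, the frequencies with $|\xi|\notin[n^{-B},n^B]$ contribute at most $n^{-12}|a|^2$ under both hypotheses. On the remaining frequencies, the ratio of the two weights is $1+O(\epsilon\ell)$. Again Lemma 3.1(2) applies with $\eta=C\epsilon\ell$.

In both cases, the distance between the transcripts is at most
$$C\epsilon\ell\sqrt N\ln(2N)+O(1/\ell)=Cc+O(1/\ell).$$
This is less than $1-2\delta$ when $c$ is small and $n$ is large. The values of $H(t_0)$ under the two hypotheses differ by $\epsilon$, and so do those of $1/\alpha$ when $\alpha<2$. No estimator can therefore be strictly within $\epsilon/2$ of its target with probability at least $1-\delta$ under both. ∎
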